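\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ox}{\overline{x}}

\title{On the Convergence of Non-convex Anti-Windup Gradient Flows:
A Proof Without Derivatives of the Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hauswirth, D\"orfler, and Teel proved that the projected trajectories
of an anti-windup gradient flow approach the critical points of a
smooth cost on a prox-regular set. We give a short, self-contained
proof of this theorem that uses no derivative of the projection, no
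derivative of the projected trajectory, and no invariance principle.
It rests on the observation that the anti-windup term moves the state
along a segment on which the projection is constant. The same argument
covers their global theorem for convex sets.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} point that moves straight toward its nearest point
in a closed set keeps that nearest point. In this paper we use this
elementary fact to explain why gradient flows with anti-windup
compensation converge.

Such flows arise in feedback-based optimization~\cite{oblique,survey}.
An integrator is driven by the gradient of a cost, its output saturates
on a set of feasible inputs, and the excess over the saturated signal
is fed back to the integrator. Hauswirth, D\"orfler, and
Teel~\cite{HDT} showed that the saturated signal approaches the
first-order optimal points, even if neither the cost nor the feasible
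set is convex. Their proof develops a calculus for directional
derivatives of the projection and combines it with an invariance
principle for differential inclusions. We show that both can be
dispensed with.

\subsection{Simplified Problem Formulation}

Suppose for the moment that $\calC\subset\R^n$ is closed and convex,
so that every $x$ has a unique nearest point $\ox:=P_\calC(x)$ in
$\calC$. For a continuously differentiable cost $\Phi$ and $K>0$, the
\emph{anti-windup gradient flow} is
\begin{equation}\label{eq:flow}
  \dot x=F(x):=-\nabla\Phi(\ox)-\tfrac1K(x-\ox).
\end{equation}
The claim is that the \emph{projected trajectory} $t\mapsto\ox(t)$
approaches the critical points of the problem
\begin{equation}\label{eq:prob}
  \text{minimize}\quad\Phi(y)\quad\text{subject to}\quad y\in\calC.
\end{equation}
There are two obstacles. The projected trajectory need not be
differentiable. It may also rest for a while at a non-critical corner
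of $\calC$, so that $\Phi(\ox(t))$ need not decrease strictly.

\subsection{Contributions}

We prove the main result of~\cite{HDT}, namely \cite[Th.~2]{HDT}, for
the same initial conditions and the same range of $K$. The proof is
simpler in three respects.
\begin{enumerate}
\item It differentiates only $\Phi$ and the state $x$. We do not need
the gradient of the squared distance, the properties of directional
derivatives of $P_\calC$, or the almost-everywhere differentiability of
$\ox$ \cite[Prop.~1, Lem.~6--8, 10]{HDT}.
\item It follows a single solution and shows directly that
$\dot x(t)\to0$. This replaces the invariance principle and the study
of weakly invariant sets \cite[Th.~1, Prop.~3, Lem.~14, Prop.~4]{HDT}.
\item The global result for convex sets \cite[Th.~3]{HDT} becomes a
special case and needs no separate argument.
\end{enumerate}
Beyond calculus, we use only Peano's existence theorem and the
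continuation of solutions.

\subsection{Solution Approach \& Related Work}

An Euler step of~\eqref{eq:flow} with $0<h<K$ can be written as
\[
  x+hF(x)=\Big[\ox+\big(1-\tfrac hK\big)(x-\ox)\Big]-h\nabla\Phi(\ox).
\]
The point in brackets has the same projection as $x$, and its distance
to $\calC$ is that of $x$ times $1-h/K$. We compare $x(t+h)$ with this
point rather than with $x(t)$. The anti-windup term then drops out and
a plain gradient step remains. This one comparison bounds the distance
to $\calC$, and it bounds the displacement of $\ox$ by the decrease of
$\Phi$. Hence $\ox$ is eventually almost constant on time windows of
any fixed length, and variation of constants completes the proof.

We know of no proof of the theorem other than the one in~\cite{HDT},
and we keep three of its ideas: monitoring $\Phi(\ox)$, confining the
distance to $\calC$ to obtain the threshold for $K$, and noting
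that~\eqref{eq:flow} is a stable linear system when $\ox$ is frozen.
The two facts about projections that we use are
classical~\cite[Th.~4.8]{federer},~\cite{PRT}, and we include their
short proofs. Our one-step estimate is modeled on the sufficient
decrease property of the gradient projection method~\cite{LP}. Its
integrated form is analogous to the usual $\frac12$-H\"older bound for
gradient flows~\cite{AGS}.

For convex $\calC$, the field $-F$ is a scaled version of Robinson's
normal map~\cite{robinson}. Discrete-time methods based on this map are
analyzed in~\cite{OM,QJM} with a merit function of the form
$\Phi(\ox)+c\|F(x)\|^2$, and in~\cite{panoc} with $\Phi(\ox)$ itself.
In particular, \cite{QJM} obtains descent from the convex case of our
Lemma~\ref{lem:coco}. These analyses rely on convexity of $\calC$ and
Lipschitz continuity of $\nabla\Phi$, neither of which is available
here. For a box and a quadratic cost, \eqref{eq:flow} is a symmetric
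cellular neural network, and the decrease of the energy of the output
goes back to Chua and Yang~\cite{CY}.

\subsection{Organization}

Section~\ref{sec:prelim} collects definitions and standard facts, and
Section~\ref{sec:incr} contains the key estimate. The two theorems are
stated in Section~\ref{sec:main} and proved in
Sections~\ref{sec:proof} and~\ref{sec:cvx}. Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\mathbb B$ for the closed Euclidean unit ball. Throughout,
$\calC\subset\R^n$ is non-empty and closed, $d_\calC(x)$ is the
distance from $x$ to $\calC$, and $P_\calC(x)$ is the non-empty set of
points of $\calC$ nearest to $x$. The tangent cone $T_y\calC$ at
$y\in\calC$ consists of all limits of $(c_k-y)/\delta_k$ with
$c_k\in\calC$ and $\delta_k\to0^+$. The normal cone $N_y\calC$ is its
polar.

If $y\in P_\calC(x)$, expanding $\|x-c\|^2\ge\|x-y\|^2$ gives
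$\langle x-y,c-y\rangle\le\frac12\|c-y\|^2$ for all $c\in\calC$.
Taking $c=c_k$, dividing by $\delta_k$, and passing to the limit yields
\begin{equation}\label{eq:normal}
  x-y\in N_y\calC\qquad\text{for all }y\in P_\calC(x).
\end{equation}

\subsection{Prox-Regular Sets}

For $\alpha\ge0$, we call $\calC$ \emph{$\alpha$-prox-regular} if
\begin{equation}\label{eq:prox}
  \langle\eta,c-y\rangle\le\alpha\|\eta\|\,\|c-y\|^2
\end{equation}
for all $y,c\in\calC$ and $\eta\in N_y\calC$. The definition
in~\cite{HDT} also asks for Clarke regularity and $\alpha>0$; we use
neither. Define the open set
\[
  \calU:=\{x\in\R^n\mid 2\alpha\,d_\calC(x)<1\}.
\]
For $\alpha>0$ this is the neighborhood
$\calC+\frac1{2\alpha}\operatorname{int}\mathbb B$ used in~\cite{HDT}.

\begin{lemma}\label{lem:coco}
Let $\calC$ be $\alpha$-prox-regular and let $\rho\ge0$ satisfy
$\mu:=1-2\alpha\rho>0$. If $d_\calC(x),d_\calC(x')\le\rho$,
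$y\in P_\calC(x)$, and $y'\in P_\calC(x')$, then
\begin{equation}\label{eq:coco}
  \mu\|y'-y\|^2\le\langle x'-x,\,y'-y\rangle.
\end{equation}
In particular, $P_\calC$ is single-valued and continuous on $\calU$.
\end{lemma}

\begin{proof}
By~\eqref{eq:normal} and~\eqref{eq:prox}, both
$\langle x-y,y'-y\rangle$ and $\langle x'-y',y-y'\rangle$ are at most
$\alpha\rho\|y'-y\|^2$. Their sum is
$\|y'-y\|^2-\langle x'-x,y'-y\rangle$, which gives~\eqref{eq:coco}.
Hence $\mu\|y'-y\|\le\|x'-x\|$, and the last claim follows.
\end{proof}

\subsection{Dynamical Systems \& Monotonicity Test}\label{sec:ode}

Let $\calC$ be $\alpha$-prox-regular and let $\Phi$ be continuously
differentiable near $\calC$. By Lemma~\ref{lem:coco}, $\ox=P_\calC(x)$
and the field $F$ in~\eqref{eq:flow} are well defined and continuous on
$\calU$. A \emph{solution} of~\eqref{eq:flow} always means one with
values in $\calU$. Since $F$ is continuous, absolutely continuous
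solutions, as considered in~\cite{HDT}, are continuously
differentiable. A solution is \emph{complete} if it is defined on
$[0,\infty)$.

By Peano's theorem and
continuation~\cite[Ch.~II, Th.~2.1, 3.1]{hartman}, every point of
$\calU$ is the initial value of a solution on some interval
$[0,\omega)$ that is complete or leaves every compact subset of
$\calU$. We do not need uniqueness.

For a real function $\psi$, let
$D^+\psi(t):=\limsup_{h\to0^+}(\psi(t+h)-\psi(t))/h$. We use the
standard test that, for continuous $\psi:[a,b]\to\R$,
\begin{equation}\label{eq:test}
  D^+\psi\le0\ \text{on }[a,b)
  \quad\Longrightarrow\quad\psi(b)\le\psi(a).
\end{equation}
Indeed, for $\epsilon>0$ the function $\psi(t)-\epsilon t$ can attain
its minimum over $[a,b]$ only at $b$. Now let $\epsilon\to0^+$.

\section{Increments of Projected Trajectories}\label{sec:incr}

The first lemma is the fact mentioned in the introduction. It holds for
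every closed set.

\begin{lemma}\label{lem:segment}
Let $y\in P_\calC(x)$ and $w:=y+\theta(x-y)$ with $\theta\in[0,1]$.
Then $y\in P_\calC(w)$ and $d_\calC(w)=\theta\,d_\calC(x)$.
\end{lemma}

\begin{proof}
Every $c\in\calC$ satisfies
$\|w-c\|\ge\|x-c\|-\|x-w\|\ge\|x-y\|-\|x-w\|=\|w-y\|$.
\end{proof}

It yields both of the estimates that we need.

\begin{proposition}\label{prop:key}
Let $\calC$ be $\alpha$-prox-regular and $\Phi$ continuously
differentiable near $\calC$. Let $x$ solve~\eqref{eq:flow} on $[0,T]$
with $d(t):=d_\calC(x(t))\le\rho$, where $\mu:=1-2\alpha\rho>0$. Then,
for $0\le t<T$,
\begin{equation}\label{eq:dist}
  D^+d(t)\le\|\nabla\Phi(\ox(t))\|-\tfrac1K d(t),
\end{equation}
and, for $0\le a<b\le T$,
\begin{equation}\label{eq:descent}
  \Phi(\ox(a))-\Phi(\ox(b))\ge\mu\,\frac{\|\ox(b)-\ox(a)\|^2}{b-a}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $t\in[0,T)$ and put $g:=\nabla\Phi(\ox(t))$. For small $h>0$ let
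\[
  w_h:=\ox(t)+\big(1-\tfrac hK\big)\big(x(t)-\ox(t)\big).
\]
By Lemma~\ref{lem:segment}, $d_\calC(w_h)=(1-\frac hK)d(t)\le\rho$ and
$P_\calC(w_h)=\ox(t)$. Equation~\eqref{eq:flow} says that
\begin{equation}\label{eq:step}
  x(t+h)-w_h=-hg+o(h).
\end{equation}
As $d_\calC$ is $1$-Lipschitz, we get
$d(t+h)\le(1-\frac hK)d(t)+h\|g\|+o(h)$, which is~\eqref{eq:dist}.

Next, let $\Delta_h:=\ox(t+h)-\ox(t)$. Lemma~\ref{lem:coco} for the
points $w_h$ and $x(t+h)$, together with~\eqref{eq:step}, gives
\[
  \mu\|\Delta_h\|^2\le\langle-hg+o(h),\,\Delta_h\rangle.
\]
Hence $\Delta_h=O(h)$, and for any fixed $v\in\R^n$,
\begin{align*}
  \Phi(\ox(t+h))-\Phi(\ox(t))
  &=\langle g,\Delta_h\rangle+o(h)\\
  &\le-\tfrac\mu h\|\Delta_h\|^2+o(h)\\
  &\le\mu h\|v\|^2-2\mu\langle v,\Delta_h\rangle+o(h),
\end{align*}
where the last step is $\|\Delta_h-hv\|^2\ge0$. Thus the continuous
function
\[
  \psi(t):=\Phi(\ox(t))+2\mu\langle v,\ox(t)\rangle-\mu\|v\|^2t
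\]
has $D^+\psi\le0$ on $[0,T)$, and $\psi(b)\le\psi(a)$
by~\eqref{eq:test}. For $v=(\ox(b)-\ox(a))/(b-a)$, this inequality
is~\eqref{eq:descent}.
\end{proof}

\section{Problem Formulation \& Main Results}\label{sec:main}

We work in the setting of~\cite{HDT}.

\begin{assumption}\label{ass}
The set $\calC$ is $\alpha$-prox-regular, $\Phi$ is continuously
differentiable near $\calC$, and
$\calS_\ell:=\{y\in\calC\mid\Phi(y)\le\ell\}$ is compact for every
$\ell\in\R$.
\end{assumption}

A point $y\in\calC$ is \emph{critical} for~\eqref{eq:prob} if
$-\nabla\Phi(y)\in N_y\calC$. Initial conditions are taken from
\[
  \calC_\ell:=\{x\in\calU\mid P_\calC(x)\in\calS_\ell\}.
\]

\begin{theorem}[{\cite[Th.~2]{HDT}}]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\ell\in\R$. Choose $M>0$ with
$\|\nabla\Phi\|\le M$ on $\calS_\ell$, and put
$K^\star:=1/(2\alpha M)$, with $K^\star=\infty$ if $\alpha=0$. For
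every $K\in(0,K^\star)$ and every $x(0)\in\calC_\ell$, there is a
complete solution $x:[0,\infty)\to\calC_\ell$ of~\eqref{eq:flow}.

Along every such solution, $\dot x(t)\to0$, and the distance from
$\ox(t)$ to the set of critical points of~\eqref{eq:prob} tends to
zero.
\end{theorem}

\begin{theorem}[{\cite[Th.~3]{HDT}}]\label{thm:cvx}
Let Assumption~\ref{ass} hold with $\calC$ convex, and let $K>0$. Then
a complete solution of~\eqref{eq:flow} starts from every point of
$\R^n$, and every complete solution has the convergence properties in
Theorem~\ref{thm:main}.
\end{theorem}

\begin{remark}
The wording of \cite[Ass.~1]{HDT} is ``differentiable'', but the proof
there uses continuity of $\nabla\Phi$ (see \cite[Lem.~11]{HDT}), and
the theorems are false without it. To see this, let $\calC=\R$ and
$\Phi(x):=\int_0^xf$, where $f(x):=1+x$ for $x\le0$ and
$f(x):=1+x^2+\cos(1/x)$ for $x>0$. Integration by parts gives
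$\int_0^x\cos(1/s)\,ds=O(x^2)$, so $\Phi'=f$ everywhere. The sublevel
sets are compact and $-1$ is the only critical point. For every $K$,
the solution with $x(0)=1$ decreases, and the time it needs to reach
$0$ is
\[
  \int_0^1\frac{dx}{f(x)}=\int_1^\infty\frac{du}{1+u^2(1+\cos u)}.
\]
This time is infinite, because the last integrand is at least $2/3$ on
each interval $[u_k-1/u_k,u_k]$ with $u_k=(2k+1)\pi$, $k\ge0$. So the
solution converges to the non-critical point $0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $K\in(0,K^\star)$ and $x(0)\in\calC_\ell$, and set
\[
  \rho:=\max\{d_\calC(x(0)),\,KM\},\qquad\mu:=1-2\alpha\rho.
\]
Then $\mu>0$, so $\calS_\ell+\rho\mathbb B$ is a compact subset of
$\calU$.

\subsection{Existence of Complete Solutions}\label{sec:exist}

Let $x$ be any solution on an interval $[0,T]$ with this initial value,
and let $d(t):=d_\calC(x(t))$. Since $x([0,T])$ is a compact subset of
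$\calU$, Proposition~\ref{prop:key} applies with $\max_{[0,T]}d$ in
place of $\rho$. By~\eqref{eq:descent}, $\Phi(\ox(t))$ is
non-increasing, so $\ox(t)\in\calS_\ell$. Then~\eqref{eq:dist} gives
$D^+d\le M-d/K\le(\rho-d)/K$. The test~\eqref{eq:test}, applied to
$e^{t/K}(d(t)-\rho)$, shows that $d(t)\le\rho$.

Thus every solution stays in $\calC_\ell$ and in the compact set
$\calS_\ell+\rho\mathbb B\subset\calU$. In particular, the solution
provided by Section~\ref{sec:ode} is complete.

\subsection{Convergence to Critical Points}

Let $x$ be any complete solution with this initial value.
Write~\eqref{eq:flow} as
\[
  K\dot x=z-x,\qquad z:=\ox-K\nabla\Phi(\ox).
\]
By Section~\ref{sec:exist}, $R:=\sup_t\|x(t)\|+\sup_t\|z(t)\|$ is
finite, and~\eqref{eq:descent} holds on all of $[0,\infty)$ with the
constant $\mu$ fixed above. Moreover, $\Phi(\ox(t))$ is non-increasing
and bounded below, so it converges.

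Fix $T>0$. For $t\ge T$ and $s\in[t-T,t]$, \eqref{eq:descent} gives
\[
  \|\ox(s)-\ox(t)\|^2
  \le\tfrac T\mu\big(\Phi(\ox(t-T))-\Phi(\ox(t))\big),
\]
and the right-hand side tends to zero as $t\to\infty$. Since
$\nabla\Phi$ is uniformly continuous on $\calS_\ell$, it follows that
\[
  \epsilon_T(t):=\max_{s\in[t-T,t]}\|z(s)-z(t)\|\to0.
\]
Variation of constants on $[t-T,t]$ yields
\begin{align*}
  x(t)-z(t)={}&e^{-T/K}\big(x(t-T)-z(t)\big)\\
  &+\frac1K\int_{t-T}^te^{(s-t)/K}\big(z(s)-z(t)\big)\,ds.
\end{align*}
Therefore $K\|\dot x(t)\|\le Re^{-T/K}+\epsilon_T(t)$. Letting first
$t\to\infty$ and then $T\to\infty$, we obtain $\dot x(t)\to0$.

Finally, any sequence $t_k\to\infty$ has a subsequence along which
$x(t_k)\to x^\star\in\calS_\ell+\rho\mathbb B\subset\calU$. By
continuity, $F(x^\star)=0$, and
$\ox(t_k)\to y^\star:=P_\calC(x^\star)$ along this subsequence.
By~\eqref{eq:normal},
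\[
  -\nabla\Phi(y^\star)=\tfrac1K(x^\star-y^\star)\in N_{y^\star}\calC,
\]
so $y^\star$ is critical. As the sequence $t_k$ was arbitrary, the
distance from $\ox(t)$ to the critical set tends to zero.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:cvx}}\label{sec:cvx}

If $\calC$ is convex, then $c-y\in T_y\calC$ for all $y,c\in\calC$,
so~\eqref{eq:prox} holds with $\alpha=0$. Hence $\calU=\R^n$ and
$K^\star=\infty$. Given $x(0)$, take $\ell:=\Phi(\ox(0))$. Every
solution from $x(0)$ stays in $\calC_\ell$ by Section~\ref{sec:exist},
and Theorem~\ref{thm:main} applies. \hfill$\square$

\section{Conclusions}\label{sec:concl}

The convergence theorems of~\cite{HDT} can be proved without any
differentiability theory for projections. Because the anti-windup term
does not move the projection, the projected trajectory obeys the
descent bound~\eqref{eq:descent} of an ordinary gradient flow, up to
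the factor $\mu$, and the state follows through a stable linear filter.
The argument needs the anti-windup term to point toward $\ox$. It
therefore does not settle the question, raised in~\cite{HDT}, of
convergence under a variable metric.

\end{document}
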